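\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\title{A Sampling Theorem for Directional Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that persistence diagrams determine generic band-limited functions at the Nyquist rate, although they record heights of critical points and no positions. Consider trigonometric polynomials in any number of variables whose frequencies are the $m$ lattice points of a large symmetric convex body, and fix finitely many directions. Almost every such function is determined up to symmetry by its directional diagrams if these have at least $(1+\varepsilon)m$ endpoints in total, and it is not determined if they have at most $(1-\varepsilon)m$. In one variable we locate the threshold up to an additive constant.

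It follows that isotropic band-limited white noise needs exactly two diagrams in dimensions up to three, and only one from dimension four on. We also prove an analogue of Logan's theorem on zero crossings: the ordinary persistence diagram determines almost every periodic signal in a band narrower than an octave, up to a shift and time reversal. The octave is optimal.
\end{abstract}

{\small
\noindent\emph{Keywords:} Persistent homology transform, inverse problem, band-limited function, Nyquist rate

\noindent\emph{MSC classes:} 55N31, 94A20, 42A05, 14M25
}

\section*{Introduction}

The \emph{persistent homology transform} of a shape in Euclidean space, introduced in \cite{TMB}, is the family of persistence diagrams of all its height functions. When the shape is the graph of a function $f$ of $d$ variables, the directions in the upper hemisphere yield, after rescaling, the diagrams of sublevel sets of the tilted functions
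\[
f_s(x)=f(x)-s\cdot x,\qquad s\in\R^d.
\]
The vertical direction $s=0$ yields the ordinary persistence diagram of~$f$.

The full transform is injective on compact definable sets \cite{CMT,GLM}, and finitely many directions are enough for simplicial complexes under suitable geometric assumptions \cite{Belton,CMT}. Ferr\`a, Casacuberta and Pujol \cite{FCP} asked what a few directions reveal about a signal. They located the extrema of a piecewise linear function of one variable with three diagrams, approximated those of a smooth function with five, and tested the latter method on sums of sines and cosines. Exact recovery of an arbitrary smooth function is impossible, since a small perturbation away from the critical points of finitely many $f_s$ changes none of their diagrams. The large fibers of a single diagram are described in \cite{Curry,LT}; see also the survey~\cite{OS}.

Signals, however, are usually modeled as band-limited. A periodic function with $m$ frequencies is determined by its values at $m$ suitable \emph{known} points, and no fewer will do. A persistence diagram also samples the function, but at points that are unknown and depend on the function itself. Our goal is to show that this loss of positions costs asymptotically nothing.

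The main result is Theorem~\ref{main}. For every $d\ge2$, every symmetric convex band shape and every finite set of directions, $(1+\varepsilon)m$ endpoints determine almost every function up to symmetry once the band is large. The vertical direction alone is an admissible choice. By Proposition~\ref{under}, fewer than $m-d-1$ endpoints almost never suffice. For $d=1$ we show that $m+2$ points of tangency suffice (Theorem~\ref{low}). For white noise with frequencies in a ball, the minimal number of diagrams turns out to be two if $d\le3$ and one if $d\ge4$, however large the band is (Theorem~\ref{ball}).

Logan \cite{Logan} proved that, under a mild condition, the positions of the zeros determine a signal of bandwidth less than an octave up to a factor. Theorem~\ref{octave} shows that the unordered heights of the extrema determine a generic periodic signal up to symmetry, with the same limit of one octave.

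The closest earlier results that we know concern other models. Beers, Harrington, Leygonie, Lim and Theran \cite{Beers} identify a generic point cloud from its Vietoris--Rips barcode if an associated graph is globally rigid. In \cite{Pineda}, a signal on a finite complex is recovered from its diagrams along a heat flow.

Our proofs borrow several ideas. The passage from equal data to an inclusion of tangent spaces is Connelly's argument from rigidity theory \cite{Connelly}. It leaves us with the task of recovering a set of points from the space of values that band-limited functions take on it, much as in variational Torelli theorems \cite{Donagi}. In one variable this is done by a classical fact about rational normal curves, which also underlies \cite{SS}. In several variables we use the method of Harris's uniform position principle \cite{Harris80} and Kouchnirenko's division theorem \cite{Kou}. The principal new step is Proposition~\ref{rigid}, which recovers the points when there are barely more than $m$ of them.

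\section{Contact points and critical hyperplanes}

For a finite set $A\subset\Z^d$, let $L_A$ be the space of complex Laurent polynomials in $z=(z_1,\dots,z_d)$ with exponents in~$A$. We view them as functions on $\T^d=(\R/2\pi\Z)^d$ through $z_j=e^{\ii x_j}$, so that $\partial_j=\partial/\partial x_j=\ii z_j\,\partial/\partial z_j$. A \emph{band} is a finite set $\Lambda=-\Lambda\subset\Z^d$ spanning~$\R^d$. We denote by $V$ the space of real-valued functions in $L_\Lambda$, whose dimension is $m=|\Lambda|$. The words ``almost every'' refer to Lebesgue measure on~$V$. A proper algebraic subset of $L_\Lambda=V\otimes\C$ meets $V$ in a null set.

The domain $K$ is either the torus $\T^d$ or a product of $d$ compact intervals with lengths in $(0,2\pi]$. A box is partitioned into its open faces, including its interior and its vertices, while the torus has a single face. We fix a nonempty finite set $S\subset\R^d$ of \emph{slopes}, with $S=\{0\}$ if $K=\T^d$. We write $D_S(f)$ for the family, indexed by $s\in S$, of persistence diagrams in all degrees of the sublevel sets of $f_s$ on~$K$, with coefficients in a field. On an interval only $H_0$ occurs.

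\begin{definition}
A \emph{critical hyperplane} of $f$ is a pair $(s,c)$ where $s\in S$ and $c$ is a finite birth or death value of~$f_s$. Their number is denoted by $N(f)$. A \emph{contact point} of $f$ is a point $x$ in the interior of $K$ with $\nabla f(x)\in S$, and $\nabla f(x)$ is its \emph{slope}. Two functions $f,g\in V$ are \emph{equivalent} if
\[
g(Mx+t)=f(x)+\kappa\quad\text{for all $x\in\R^d$},
\]
where $t\in\R^d$, $\kappa\in\R$, and $M\in GL_d(\Z)$ satisfies $M^T\Lambda=\Lambda$.
\end{definition}

Critical hyperplanes generalize the critical lines of \cite{FCP}. On the torus, equivalent functions with $\kappa=0$ have the same diagrams, so this ambiguity cannot be avoided.

\begin{prop}
\label{morse}
If $(s,c)$ is a critical hyperplane of $f$, then $c$ is a critical value of the restriction of $f_s$ to an open face of~$K$. For almost every $f$, the contact points are finite in number and have nonsingular Hessian, and each contact point $x$ of slope $s$ gives a critical hyperplane $(s,f_s(x))$.
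\end{prop}

\begin{proof}
The first claim is the deformation lemma of Morse theory on manifolds with corners. Since $f\mapsto\nabla f(x)$ is onto for every $x$, Sard's theorem shows that for almost every $f$ all solutions of $\nabla f=s$ in $\T^d$ are nondegenerate, hence finitely many. If $x$ is such a contact point and $c=f_s(x)$, then its descending disc defines a class in $H_*(\{f_s\le c\},\{f_s\le c-\eta\})$ for all small $\eta>0$. This class is nonzero, because it generates the local homology of $\{f_s\le c\}$ at~$x$. Hence $c$ is a birth or a death value.
\end{proof}

The necessity of the Nyquist count is a dimension argument, analogous to \cite[Theorem~1]{Beers}.

\begin{prop}
\label{under}
For almost every $f$, the set of $g\in V$ with $D_S(g)=D_S(f)$ has dimension at least $m-N(f)$. If $N(f)<m-d-1$, it contains infinitely many pairwise inequivalent functions.
\end{prop}

\begin{proof}
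The family of sublevel sets is definable in the o-minimal structure $\R_{\rm an}$. By Hardt triviality for pairs \cite[Chapter~9]{vdD}, the ranks of the maps in homology between two sublevel sets depend definably on $f$ and on the two levels. Thus the functions whose diagrams have a given combinatorial type form a definable set, on which $D_S$ is encoded by a definable map to $\R^N$ with $N=N(f)$. The union of its fibers of dimension less than $m-N$ has dimension less than~$m$, and there are countably many types. Finally, an equivalence class has dimension at most $d+1$.
\end{proof}

\begin{definition}
A \emph{matching} from $f$ to $g$ consists of distinct contact points $X=(x_1,\dots,x_N)$ of $f$, with slopes $s_1,\dots,s_N$, and points $Y=(y_1,\dots,y_N)$ of $K$, such that each $y_i$ is critical for the restriction of $g_{s_i}$ to its open face and
\begin{equation}
\label{match}
f_{s_i}(x_i)=g_{s_i}(y_i).
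\end{equation}
\end{definition}

We write $V|_X=\{(h(x_1),\dots,h(x_N))\mid h\in V\}$, and similarly for other spaces of functions. The next statement is the source of all our uniqueness results. No genericity is required of~$g$.

\begin{prop}
\label{incl}
For almost every $f\in V$, every matching from $f$ to any $g\in V$ satisfies $V|_X\subseteq V|_Y$, and hence $L_\Lambda|_X\subseteq L_\Lambda|_Y$.
\end{prop}

\begin{proof}
Fix $N$, the slopes $s_i$ and the faces containing the $y_i$; there are countably many choices. The tuples $(f,X,g,Y)$ form a real analytic set, which is a countable union of smooth submanifolds. By Sard's theorem, almost every $f$ is a regular value of the first projection of each of them. For such an $f$, every $h\in V$ lifts to a tangent vector $(h,\dot X,\dot g,\dot Y)$ at $(f,X,g,Y)$. Differentiate \eqref{match} along this vector. The terms in $\dot X$ and $\dot Y$ vanish because the points are critical, and we obtain $h(x_i)=\dot g(y_i)$ for all~$i$.
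\end{proof}

Suppose that $V$ separates the points of $\T^d$, as it will in all our cases. Taking $g=f$ and $y_1=y_2=x_1$, we see that for almost every $f$ distinct contact points give distinct critical hyperplanes. The same method excludes vertical rescalings.

\begin{prop}
\label{scale}
The following holds for almost every $f$. Let $(X,Y)$ be a matching from $f$ to $g$ with all $y_i$ interior and $\dim V|_X>d+2$. Suppose that, for an integer matrix $M$ and some $t$, $\lambda$, $\kappa$, we have $y_i\equiv Mx_i+t$ modulo $2\pi$ for all $i$ and $g(Mx+t)=\lambda f(x)+\kappa$ for all~$x$. Then $\lambda=1$.
\end{prop}

\begin{proof}
Differentiating at $x_i$ gives $M^Ts_i=\lambda s_i$. If $y_i=Mx_i+t+2\pi k_i$ with $k_i\in\Z^d$, then \eqref{match} becomes
\[
(1-\lambda)f_{s_i}(x_i)=\kappa-s_i\cdot t-2\pi\, s_i\cdot k_i .
\]
If $\lambda\ne1$, the vector $(f_{s_i}(x_i))_i$ lies in a linear subspace $W$ of dimension at most $d+2$ that depends only on the $s_i$ and the $k_i$. There are countably many such subspaces. The proof of Proposition~\ref{incl}, applied to the pairs $(f,X)$ whose vector lies in $W$, gives $V|_X\subseteq W$ for almost every~$f$. This contradicts the assumption on the dimension.
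\end{proof}

\section{Reconstruction theorems}

\subsection{The univariate low-pass case}

In one variable, Proposition~\ref{incl} is complemented by the following classical fact. We denote by $\mathcal P_r$ the space of complex polynomials of degree at most~$r$.

\begin{prop}
\label{rnc}
Let $r\ge1$ and $N\ge r+3$. Let $z_1,\dots,z_N\in\C$ be distinct, let $w_1,\dots,w_N\in\C$, and let $\alpha_i,\beta_i\in\C^*$. If
\[
\{(\alpha_i\,p(z_i))_i\mid p\in\mathcal P_r\}\subseteq\{(\beta_i\,p(w_i))_i\mid p\in\mathcal P_r\},
\]
then there are linearly independent $\phi,\psi\in\mathcal P_1$ with $w_i=\phi(z_i)/\psi(z_i)$ and $\beta_i=\alpha_i\psi(z_i)^r$ for all~$i$.
\end{prop}

\begin{proof}
The first space has dimension $r+1$, so the two are equal. Writing $\nu(z)=(1,z,\dots,z^r)$, we obtain an invertible matrix $T$ with $\beta_i\nu(w_i)=\alpha_iT\nu(z_i)$. Exactly one rational normal curve passes through $r+3$ points in general position in $\PP^r$ \cite[Theorem~1.18]{Harris92}. Hence $T$ preserves the curve $\nu(\PP^1)$ and acts on it by a M\"obius transformation. Therefore $T\nu=(\psi^r,\phi\psi^{r-1},\dots,\phi^r)$ for some independent $\phi,\psi\in\mathcal P_1$, and it remains to compare the first two coordinates.
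\end{proof}

\begin{thm}
\label{low}
Let $\Lambda=\{-n,\dots,n\}$ with $n\ge2$, and let $K$ be an interval. For almost every $f\in V$ with at least $2n+3$ contact points, every $g\in V$ with $D_S(g)=D_S(f)$ satisfies $g(x+t)=f(x)+\kappa$ for some $t$ and~$\kappa$. If $0\in S$, then $g=f$.
\end{thm}

\begin{proof}
By Proposition~\ref{morse}, there is a matching $(X,Y)$ in which $X$ lists all contact points of~$f$. Put $z_i=e^{\ii x_i}$ and $w_i=e^{\ii y_i}$. Since $L_\Lambda=z^{-n}\mathcal P_{2n}$, Propositions \ref{incl} and~\ref{rnc} give $w_i=(\phi/\psi)(z_i)$ and $(\phi\psi)^n=z^n$ at every~$z_i$. This equation has degree at most $2n$, so it holds identically. Thus $\phi/\psi$ is a multiple of $z$ or of $1/z$; that is, $y_i\equiv\lambda x_i+t$ with $\lambda=\pm1$.

In particular the $y_i$ are distinct, so at least $2n+1$ of them are interior. For these, $g'(\lambda x_i+t)=s_i=f'(x_i)$. Hence $g'(\lambda x+t)=f'(x)$ identically, and $g(\lambda x+t)=\lambda f(x)+\kappa$. Proposition~\ref{scale}, applied to these indices, gives $\lambda=1$.

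Now suppose that $0\in S$. Equation \eqref{match} says that $\kappa=s_i(y_i-x_i)$ for all~$i$. At least two different slopes occur, since $f'-s$ has at most $2n$ zeros in a period. If $\kappa\ne0$, then no $s_i$ is zero and $y_i-x_i=\kappa/s_i$ takes two different values. These values are congruent modulo $2\pi$ and lie in $(-2\pi,2\pi)$, so they have opposite signs. Then $f'$ changes sign and there is a contact point of slope~$0$, a contradiction. Therefore $\kappa=0$. An index with $s_i\ne0$ now gives $y_i=x_i$, whence $t\equiv0$ and $g=f$.
\end{proof}

The critical lines through an end of $K$ are all fixed by the value of $f$ at that end. Thus the proof of Proposition~\ref{under} shows that almost no function with at most $2n-2$ contact points is determined. The count in Theorem~\ref{low} is within four of this obstruction.

\subsection{The univariate band-pass case}

A low-pass signal never has $2n+3$ critical points in a period, so Theorem~\ref{low} needs at least two directions. One diagram can be enough if the low frequencies are absent.

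\begin{thm}
\label{octave}
Let $K=\T^1$ and $\Lambda=\{a\in\Z\mid l\le|a|\le n\}$, with $l\ge1$ and $n\ge l+4$. For almost every $f\in V$ with more than $m$ critical points, the only functions in $V$ with the same persistence diagrams as $f$ are $f(\pm x+t)$. If $n\le 2l-2$, this conclusion holds for almost every $f\in V$. If $n\ge2l$, it fails almost everywhere on a nonempty open subset of~$V$.
\end{thm}

\begin{proof}
Put $b=n-l\ge4$, so that $m=2b+2$. Let $g\in V$ have the same diagrams as $f$, and let $(X,Y)$ be a matching that uses all $N\ge2b+3$ critical points of~$f$. Define $z_i$ and $w_i$ as before.

\medskip\noindent
\textbf{Reduction to a M\"obius transformation.}
Write $f'=z^lp_2-z^{-n}p_1$ with $p_1,p_2\in\mathcal P_b$. For almost every $f$ these polynomials are coprime and of degree $b$, so neither vanishes at any~$z_i$. An arbitrary element $z^lh_2-z^{-n}h_1$ of $L_\Lambda$ agrees on $X$ with $(z^l/p_1)(h_2p_1-h_1p_2)$. The map $(h_1,h_2)\mapsto h_2p_1-h_1p_2$ has a one-dimensional kernel, so it is onto $\mathcal P_{2b}$. Consequently
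\begin{equation}
\label{grs}
L_\Lambda|_X=\big((z^l/p_1)\,\mathcal P_{2b}\big)\big|_X,
\end{equation}
and an element of $L_\Lambda$ that vanishes at $2b+1$ points of $X$ is a multiple of~$f'$.

By \eqref{grs} and Proposition~\ref{incl}, the space $L_\Lambda|_Y$ projects onto any $2b+1$ coordinates. In particular, the $w_i$ are distinct. Write $g'=w^lq_2-w^{-n}q_1$, which is nonzero, and let $j$ be the number of points $w_i$ where $q_1$ vanishes. Then $q_2$ vanishes at these points too. After cancelling the $j$ common factors, the computation above shows that $L_\Lambda$ restricts to a space of dimension at most $2b+1-j$ on the other $N-j$ points. This forces $j=0$, and then $L_\Lambda|_Y\subseteq((w^l/q_1)\mathcal P_{2b})|_Y$.

Proposition~\ref{rnc} now gives $w_i=(\phi/\psi)(z_i)$. If we define $p_3=\psi^bq_1(\phi/\psi)$ and $p_4=\psi^bq_2(\phi/\psi)$, which belong to $\mathcal P_b$, then its second conclusion and the equations $f'(x_i)=g'(y_i)=0$ yield
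\begin{equation}
\label{four}
(p_1:p_2:p_3:p_4)=(z^l:z^{-n}:\phi^l\psi^{-n}:\phi^{-n}\psi^l)\quad\text{at every $z_i$}.
\end{equation}
The map $\phi/\psi$ sends three points of the unit circle into the circle, so it preserves the circle. Either $y_i\equiv\pm x_i+t$, or $\phi$ and $\psi$ are multiples of $z-\zeta$ and $1-\bar\zeta z$ with $|\zeta|\ne0,1$.

\medskip\noindent
\textbf{Exclusion of the second alternative.}
Absorb constant factors into $p_3$ and $p_4$, and fix~$\zeta$. Write the right-hand side of \eqref{four} as $(\Gamma_1:\dots:\Gamma_4)$, using binary forms without a common zero. The points $\pi_1=\infty$, $\pi_2=0$, $\pi_3=1/\bar\zeta$ and $\pi_4=\zeta$ are distinct. At $\pi_j$ the form $\Gamma_j$ is nonzero, while the other three vanish to order at least~$n$.

Let $\Sigma_\zeta$ be the set of effective divisors $E$ of degree $2b-1$ on $\PP^1$ for which there are binary forms $p_1,\dots,p_4$ of degree $b$, not all zero, such that all minors $p_j\Gamma_k-p_k\Gamma_j$ vanish on~$E$. It is Zariski closed, as the image of a projective algebraic set. Since $b\ge4$, we can choose integers $0\le e_j\le b-2$ with sum $2b-1$. If $\sum e_j\pi_j$ were in $\Sigma_\zeta$, then each $p_k$ would vanish on $\sum_{j\ne k}e_j\pi_j$, which has degree at least $b+1$, and so all $p_k$ would be zero. Hence $\Sigma_\zeta$ is a proper subvariety.

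Consider the semialgebraic set of tuples of $2b+1$ distinct points of the circle at which these minors vanish for some nonzero $(p_1,\dots,p_4)$. None of its projections to $2b-1$ coordinates has an interior point, so its dimension is at most $2b-2$. Letting $\zeta$ vary adds at most two dimensions. Since $2b+1$ zeros of $f'$ determine $f$ up to a factor, the second alternative occurs only for $f$ in a set of dimension at most $2b+1<m$.

\medskip\noindent
\textbf{Conclusion.}
After replacing $g(x)$ with $g(\pm x+t)$ we have $Y=X$. Then $g-f$ vanishes on $X$, so $g=f+\lambda f'$. From $0=g'(x_1)=\lambda f''(x_1)$ we get $g=f$.

By Sturm's theorem (see \cite[\S\,1]{EN}), $f'$ has at least $2l$ zeros, and $2l>m$ if $n\le2l-2$. On the other hand, functions near $\cos lx$ have exactly $2l$ critical points. If $n\ge2l$, then $m-2l\ge2$, so Proposition~\ref{under} gives fibers of dimension at least two for almost all of them.
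\end{proof}

\subsection{The multivariate case}

In this subsection $d\ge2$, the set $Q=-Q\subset\R^d$ is a convex body, and $\Lambda=nQ\cap\Z^d$.

\begin{thm}
\label{main}
For all $\varepsilon>0$ and $k\ge1$ there is an $n_0=n_0(Q,\varepsilon,k)$ such that the following holds for $n\ge n_0$, for every domain $K$, every set $S$ of at most $k$ slopes, and almost every $f\in V$.
\begin{itemize}
\item[\rm(i)] If $N(f)\ge(1+\varepsilon)m$, then every $g\in V$ with $D_S(g)=D_S(f)$ is equivalent to~$f$. In fact, it is enough that $f$ and $g$ share $(1+\varepsilon)m$ critical hyperplanes.
\item[\rm(ii)] If $N(f)\le(1-\varepsilon)m$, then infinitely many pairwise inequivalent $g\in V$ satisfy $D_S(g)=D_S(f)$.
\end{itemize}
\end{thm}

The difficulty is that contact points are far from being in general position: there are more than $m$ of them, with $d$ coordinates each, yet they depend on only $m$ parameters. We first describe the polynomials that vanish on them.

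Throughout, $n$ is large, and $c$ and $C$ denote positive constants that depend only on $Q$ and may change from line to line. Let $B_r$ be the set of lattice points of norm at most~$r$. The convex hull $\Delta$ of $\Lambda$ contains the ball of radius~$cn$ about the origin. We use freely that the number of lattice points in a convex set of diameter $O(n)$ is its volume plus $O(n^{d-1})$, and that the Newton polytope of a product is the Minkowski sum of those of the factors.

\begin{prop}
\label{vanish}
The following holds for almost every $f\in V$. Let $\tau\ge0$, let $A\subseteq(1+\tau)\Delta\cap\Z^d$, and let $X$ be a set of at least $|A|$ contact points of~$f$. Then there is an $s\in S$ such that every $h\in L_A$ vanishing on $X$ has the form
\begin{equation}
\label{div}
h=\xi\cdot(\nabla f-s),
\end{equation}
where $\xi_1,\dots,\xi_d$ are Laurent polynomials with exponents in $\tau\Delta$.
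\end{prop}

\begin{proof}
For $f\in L_\Lambda$, let $Z_s$ be the set of solutions of $\nabla f=s$ in $(\C^*)^d$.

\medskip\noindent
\textbf{Division.}
Consider the projective toric variety of $\Delta$ with its ample Cartier divisor $H$. The sections of $\mathcal O(\lfloor rH\rfloor)$, for $r\ge0$, are the Laurent polynomials with exponents in $r\Delta$. On the orbit of a proper face $F$ of $\Delta$, the sections $\partial_jf-s_j$ of $\mathcal O(H)$ restrict to $\partial_jf_F$, where $f_F$ is the part of $f$ with exponents in~$F$. Since $F$ lies in a hyperplane that misses the origin, $f_F$ is a linear combination of the $\partial_jf_F$. A common zero would thus be a singular point of $\{f_F=0\}$. By Bertini's theorem, there is none if the coefficients of $f$ on $\partial\Delta$ are generic.

Let $U\subset L_\Lambda$ be the nonempty Zariski open set where there are no such zeros at infinity and all points of $Z_s$ are nondegenerate for all $s\in S$. For $f\in U$, every $h\in L_A$ that vanishes on $Z_s$ has the form \eqref{div}. This is Kouchnirenko's division theorem \cite{Kou}, and we recall a proof. We may assume that $\tau$ is rational. The Koszul complex of the $\partial_jf-s_j$ is locally split exact at infinity, and on $(\C^*)^d$ it resolves the ideal of the reduced set~$Z_s$. After twisting by $\mathcal O(\lfloor(1+\tau)H\rfloor)$, its $q$-th term is a sum of copies of $\mathcal O(\lfloor(1+\tau-q)H\rfloor)$. The claim follows if $H^{q-1}$ of this sheaf vanishes for $2\le q\le d$. Indeed, $H^p(\mathcal O(\lfloor rH\rfloor))=0$ for $0<p<d$ and every rational $r$ \cite[Theorem~9.3.5]{CLS}.

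\medskip\noindent
\textbf{Monodromy.}
Since no solution escapes to infinity, the disjoint sets $Z_s$ form a finite covering of~$U$. We claim that its monodromy group contains every transposition of two points in the same $Z_s$, fixing all other points of $\bigcup_{s'}Z_{s'}$.

For large $n$, the monomials with exponents interior to $\Delta$ suffice to prescribe a $3$-jet at any point and a $1$-jet at any other point. Hence the triples $(f,z,z')$ with $z\ne z'$ and $\nabla f(z)=\nabla f(z')=s$ form an affine bundle over an irreducible variety. Its part over $U$ is connected, so the group is $2$-transitive on~$Z_s$.

Next, take a generic $f\in L_\Lambda$ among those for which the $3$-jet of $f_s$ at $x=0$ is $x_1^3+x_2^2+\dots+x_d^2$. This condition leaves free the coefficients on $\partial\Delta$, as well as the gradient at any other point. Thus there are no zeros at infinity and, by Sard's theorem, all other points of all $Z_{s'}$ are nondegenerate. The point $x=0$ belongs only to~$Z_s$. In the family $f+\eta\sin x_1$ it splits into two nondegenerate points with $x_1\sim\pm\sqrt{-\eta/3}$. A small loop around $\eta=0$ exchanges them and fixes all the others. Conjugating this transposition proves the claim.

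\medskip\noindent
\textbf{Uniform position.}
On the Galois closure of the covering, which is irreducible, the rank of the evaluation of $L_A$ on a given set of sheets is constant outside a proper algebraic subset. Discard the images in $U$ of these countably many subsets. For the remaining $f$, all such ranks are invariant under monodromy.

If the evaluations at the points of $X$ are independent on $L_A$, then $h=0$ because $|X|\ge|A|$. Otherwise choose a maximal independent subset $X_0\subset X$ and a point $z\in X\smallsetminus X_0$, say of slope~$s$. For any other $z'\in Z_s\smallsetminus X_0$, the transposition of $z$ and $z'$ shows that $X_0\cup\{z'\}$ is dependent. Hence every $h\in L_A$ that vanishes on $X$ vanishes on $Z_s$, and division applies.
\end{proof}

We assume from now on that all Fourier coefficients $\hat f(a)$ with $a\in\Lambda$ are nonzero, and we record two consequences.
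\begin{itemize}
\item[(a)] If $|X|\ge|\Lambda+B_r|$, then the elements of $L_{\Lambda+B_r}$ vanishing on $X$ have the form \eqref{div} with $\xi_j\in L_{B_{Cr}}$. They form a space of dimension at most $C(1+r)^d$, and at most $d$ if $r=0$. For this, take $\tau=r/(cn)$.
\item[(b)] If $B_r$ lies in the interior of $\Delta$, then a nonzero $h\in L_{B_r}$ vanishes at fewer than $|B_r|$ contact points. Otherwise \eqref{div} holds with $\xi$ constant, and the coefficients $\ii(\xi\cdot a)\hat f(a)$ at the vertices $a$ of $\Delta$ force $\xi=0$.
\end{itemize}

\begin{prop}
\label{rigid}
For every $\varepsilon>0$, all $n\ge n_0(Q,\varepsilon)$ and almost every $f\in V$, the following holds. Let $X$ be a list of at least $(1+\varepsilon)m$ distinct contact points of $f$, and let $Y$ be any list of points of $\T^d$ with $L_\Lambda|_X\subseteq L_\Lambda|_Y$. Then there are $t\in\R^d$ and $M\in GL_d(\Z)$ with $M^TQ=Q$ such that $y_i\equiv Mx_i+t$ for at least $(1+\varepsilon/2)m$ indices~$i$.
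\end{prop}

\begin{proof}
Fix $\delta=\delta(Q,\varepsilon)\in(0,1)$ so small that, for large $n$, the set $B_{\delta n}$ lies in the interior of $\Delta$ and
\begin{equation}
\label{delta}
|\Lambda+B_{\delta n}|\le(1+\varepsilon/2)m,\qquad d\,|B_{\delta n}|\le\varepsilon m/2.
\end{equation}
One more smallness condition on $\delta$ appears in the second step. By \eqref{delta}, property (a) is available for all $r\le\delta n$ on every set of at least $(1+\varepsilon/2)m$ contact points.

Let $e$ be a standard basis vector, and define $u\colon X\to\C^*$ by $u(x_i)=\exp(\ii\,e\cdot y_i)$. We show in three steps that $u$ agrees with a monomial on most of~$X$.

\medskip\noindent
\textbf{The function $u$ is rational of small degree.}
For finite $A\subset\Z^d$, put
\[
R(A)=\{(h_0,h_1)\in L_A\times L_A\mid uh_0=h_1\text{ on }X\},\qquad q(A)=|A|-\dim R(A).
\]
The function $q$ is invariant under translations of $A$, since monomials vanish nowhere. By hypothesis,
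\[
u\,L_\Lambda|_X+L_\Lambda|_X\subseteq L_{(\Lambda+e)\cup\Lambda}|_Y,
\]
and the last space has dimension at most $m+Cn^{d-1}$. Therefore
\begin{equation}
\label{almost}
q(\Lambda)\le Cn^{d-1}.
\end{equation}
We have $R(A\cap A')=R(A)\cap R(A')$ and $R(A)+R(A')\subseteq R(A\cup A')$, whence
\[
q(A\cap A')\le q(A)+q(A')-q(A\cup A').
\]
Projecting to $h_0$ shows that $-q(A\cup A')$ is at most the dimension of the space of elements of $L_{A\cup A'}$ vanishing on~$X$. If $A\cup A'$ lies in a translate of $\Lambda+B_{\sqrt n}$, then (a) gives
\begin{equation}
\label{submod}
q(A\cap A')\le q(A)+q(A')+Cn^{d/2}.
\end{equation}

Let $a$ be a point of maximal norm in $Q$, and put $a'=(1-\eta)a$, with $\eta\in(0,1)$ so small that $|a|^2-|a'|^2<\delta^2/4$. Choose lattice points $v_0,\dots,v_J$ within distance $\sqrt d$ of the segment $[-na',na']$, such that
\[
|v_J-na'|\le\sqrt d,\qquad v_0=-v_J,\qquad|v_{j+1}-v_j|\le\sqrt n,\qquad J\le C\sqrt n.
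\]
Let $A_j=(\Lambda+v_0)\cap\dots\cap(\Lambda+v_j)$. Both $A_j$ and $\Lambda+v_{j+1}$ lie in $\Lambda+B_{\sqrt n}+v_j$. Hence \eqref{almost} and \eqref{submod} give, by induction,
\[
q(A_J)\le C\sqrt n\,(n^{d-1}+n^{d/2})=O(n^{d-1/2}).
\]
For large $n$, the set $A_J$ contains all lattice points of $\frac12\eta nQ$, so $R(A_J)\ne0$. Moreover, every $v\in A_J$ satisfies $|v\pm v_J|\le n|a|$, so $|v|^2\le n^2|a|^2-|v_J|^2$ and $A_J\subseteq B_{\delta n/2}$.

Pick a nonzero $(h_0,h_1)\in R(A_J)$. If one entry were zero, the other would vanish on $X$, against~(b). Write $h_j=\omega p_j$, where $p_0$ and $p_1$ are coprime Laurent polynomials and $\omega$ has a nonzero constant term. Then $p_0,p_1\in L_{B_{\delta n/2}}$ and $\omega\in L_{B_{\delta n}}$. By (b), removing the zeros of $\omega$ from $X$ leaves a subset $X'$ with
\begin{equation}
\label{rational}
up_0=p_1\ \text{ on }X',\qquad|X\smallsetminus X'|<|B_{\delta n}|.
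\end{equation}

\medskip\noindent
\textbf{The degree is bounded.}
Let $\sigma\le\delta n$ be the diameter of the set of all exponents of $p_0$ and~$p_1$. Multiply both by a monomial so that the lexicographically leading exponent of $p_0$ is~$0$. Then $p_0,p_1\in L_{B_\sigma}$, and one of them has an exponent $v$ with $|v|\ge\sigma/2$.

For $(h_0,h_1)\in R(\Lambda)$, the element $p_1h_0-p_0h_1$ of $L_{\Lambda+B_\sigma}$ vanishes on~$X'$. By (a) and \eqref{almost}, it is identically zero on a subspace of $R(\Lambda)$ of dimension at least
\[
m-Cn^{d-1}-C(1+\sigma)^d.
\]
The pairs in this subspace have the form $(hp_0,hp_1)$. The leading exponent of $h$ is that of $hp_0$, so it lies in~$\Lambda$. Its translate by $v$ lies in the Newton polytope of $hp_0$ or of $hp_1$, hence also in~$\Lambda$. The dimension of a space of Laurent polynomials is the number of its leading exponents, so the dimension above is at most
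\[
|\Lambda\cap(\Lambda-v)|\le m-c\,|v|\,n^{d-1}+Cn^{d-1}.
\]
Here we used that ${\rm vol}(Q\smallsetminus(Q-w))\ge c|w|$ for $|w|\le1$, as one sees by looking at chords parallel to~$w$. Comparing the two bounds,
\[
c\,\sigma n^{d-1}\le Cn^{d-1}+C\sigma^d\le Cn^{d-1}+C\delta^{d-1}\sigma n^{d-1}.
\]
These constants do not depend on $\delta$, so we may require $C\delta^{d-1}\le c/2$. Then $\sigma\le C$.

\medskip\noindent
\textbf{There are no poles or zeros.}
By (a), the space $L_\Lambda|_X$ has codimension at most $d$ in $L_\Lambda|_Y$, and the latter contains $u,u^2,\dots,u^{d+1}$. Hence $\pi(u)=h|_X$ for some $h\in L_\Lambda$ and some monic polynomial $\pi$ of degree $r$, with $1\le r\le d+1$. The Laurent polynomial $p_0^r\,(\pi(p_1/p_0)-h)$ has exponents in $\Lambda+B_C$ and vanishes on~$X'$. By (a), it has the form \eqref{div} with $\xi_j\in L_{B_C}$. In particular,
\begin{equation}
\label{ode}
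\xi\cdot(\nabla f-s)=p_1^r\quad\text{on }\{z\in(\C^*)^d\mid p_0(z)=0\}.
\end{equation}

Suppose that $p_0$ has more than one term. Since $d\ge2$ and $p_0$, $p_1$ are coprime, this hypersurface has infinitely many points with $p_1\ne0$, and $\xi\ne0$ at all of them. The data $(p_0,p_1,\xi,r,s)$ vary in a family whose dimension is bounded independently of $n$; let $T$ be an integer larger than this bound. For large $n$, the gradient of an element of $L_\Lambda$ can be prescribed freely at any $T$ distinct points. For fixed data, \eqref{ode} therefore imposes at least $T$ independent affine conditions on~$f$. Thus $f$ lies in a proper algebraic subset of $L_\Lambda$, which we discard.

Hence $p_0$ has a single term. The same argument with $u^{-1}$ applies to~$p_1$. We conclude that $u$ agrees on $X'$ with a constant multiple of $z^\mu$, where $|\mu|\le C$.

\medskip\noindent
\textbf{The monomials preserve the band.}
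Repeat the above for the $d$ basis vectors~$e$. By \eqref{delta} and \eqref{rational}, we have $y_i\equiv Mx_i+t$ on a subset $X''$ with at least $(1+\varepsilon/2)m$ points, where $M$ belongs to a finite set of integer matrices depending only on~$Q$. Thus
\begin{equation}
\label{bands}
L_\Lambda|_{X''}\subseteq L_{M^T\Lambda}|_{X''}.
\end{equation}
By (a), this gives $|M^T\Lambda|\ge m-d$, so $M$ is nonsingular for large~$n$.

Suppose that $M^TQ\not\subseteq Q$. Then $M^TQ$ extends beyond $Q$ along an open cone of rays, so for small $\eta>0$ it meets $(1+\eta)Q\smallsetminus Q$ in a set of volume at least~$c\eta$. The set $A$ of points of $M^T\Lambda$ in $(1+\eta)nQ\smallsetminus nQ$ therefore satisfies $|A|\ge c\eta n^d-Cn^{d-1}$. By \eqref{bands}, $\dim L_{\Lambda\cup A}|_{X''}\le m$, so the elements of $L_{\Lambda\cup A}$ vanishing on $X''$ form a space of dimension at least~$|A|$. But $\Lambda\cup A\subseteq\Lambda+B_{C\eta n}$ for large $n$, so if $C\eta\le\delta$ then (a) bounds this dimension by $C(1+\eta n)^d$. Since $d\ge2$, this is a contradiction for small fixed $\eta$ and large~$n$.

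Hence $M^TQ\subseteq Q$. As $|\det M|\ge1$, comparing volumes gives $M^TQ=Q$ and $\det M=\pm1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (ii) follows from Proposition~\ref{under}. For (i), note first that for every $g\in V$ and every $s$, the function $g_s$ has at most $Cn^{d-1}$ critical values on the proper faces of~$K$. Indeed, use as coordinates on a face the tangents of the half-angles measured from its center. The critical set is then defined by a bounded number of polynomial conditions of degree $O(n)$ in at most $d-1$ variables. By the Oleinik--Petrovsky--Thom--Milnor bound \cite[Chapter~7]{BPR}, it has $O(n^{d-1})$ components, and $g_s$ is constant on each.

Suppose that $f$ and $g$ share $(1+\varepsilon)m$ critical hyperplanes, and discard those that come from a proper face for either function. For large $n$, Proposition~\ref{morse} provides a matching $(X,Y)$ of length at least $(1+\varepsilon/2)m$ with all $y_i$ interior. By Propositions \ref{incl} and~\ref{rigid}, the latter with $\varepsilon/2$, we have $y_i\equiv Mx_i+t$ on a subset $X''$ of at least $m$ points, where $M\in GL_d(\Z)$ and $M^T\Lambda=\Lambda$.

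The function $G(x)=g(Mx+t)$ belongs to $V$, and $\nabla G-M^T\nabla f$ vanishes on~$X''$. By Proposition~\ref{vanish} with $\tau=0$, there is a constant matrix $P$ such that $\nabla G-P\nabla f$ is constant. Comparing Fourier coefficients gives $\hat G(a)\,a=\hat f(a)\,Pa$ for all $a\in\Lambda$. Thus every nonzero $a\in\Lambda$ is an eigenvector of $P$, so $P$ is scalar and $G=\lambda f+\kappa$. Since $\dim V|_{X''}\ge m-d>d+2$, Proposition~\ref{scale} gives $\lambda=1$.
\end{proof}

\medskip\noindent
\textbf{Stability.}
On the torus, uniqueness improves to a linear error bound. We write $d_B(f,g)$ for the largest bottleneck distance between the diagrams of $f$ and $g$ over all degrees.

\begin{prop}
\label{stable}
Let $K=\T^d$. For almost every $f$ satisfying the hypothesis of Theorem~{\rm\ref{main}(i)} or of the first claim of Theorem~{\rm\ref{octave}}, there is a constant $C_f$ such that
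\[
\min_{M,\,t}\,\|g(M\,\cdot\,+t)-f\|_\infty\le C_f\,d_B(f,g)\quad\text{for all $g\in V$},
\]
where $t\in\T^d$ and $M\in GL_d(\Z)$ satisfies $M^T\Lambda=\Lambda$.
\end{prop}

\begin{proof}
All norms on $V$ are equivalent. If the claim fails, there are $g_j\ne f$, each closest to $f$ in $L^2$ within its orbit, with $d_B(f,g_j)=o(\|g_j-f\|)$. The minimum and the maximum of a function are births of essential classes, so $\|g_j\|_\infty\le\|f\|_\infty+d_B(f,g_j)$. Hence the $g_j$ are bounded and $d_B(f,g_j)\to0$. By the stability theorem \cite{CEH}, every limit point has the same diagrams as $f$, so it lies in the orbit of~$f$. Thus $g_j\to f$.

By minimality, $g_j-f$ is orthogonal to the partial derivatives of $g_j$, hence to those of~$f$. The latter span the kernel of $h\mapsto h|_X$, where $X$ is the set of critical points of $f$, by \eqref{grs} or Proposition~\ref{vanish}. This linear map is the differential at $f$ of the vector of critical values. Consequently some critical value moves by at least a fixed multiple of $\|g_j-f\|$. The critical values of $f$ are distinct, so for large $j$ each of them moves by at most $d_B(f,g_j)$, a contradiction.
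\end{proof}

\section{Counting the diagrams needed for a random function}

Let $d\ge1$ and $\Lambda=nQ\cap\Z^d$ for a symmetric convex body~$Q$. \emph{Band-limited white noise} is the centered Gaussian function $f\in V$ with covariance
\[
\E f(x)f(y)=\frac1m\sum_{a\in\Lambda}e^{\ii a\cdot(x-y)}.
\]
As $n\to\infty$, the functions $f(x/n)$ converge in law, in $C^2$ on compact sets, to the stationary Gaussian field $F$ whose spectral measure is uniform on~$Q$. Let $\gamma$ be the expected number of critical points of $F$ per unit volume, and define
\[
\varrho(Q)=(2\pi)^d\gamma/{\rm vol}(Q).
\]
This is the number of critical points per degree of freedom.

\begin{thm}
\label{random}
Let $K=[0,2\pi]^d$ and let $S$ be any fixed set of $k$ slopes, or let $K=\T^d$ and $k=1$. The probability that $D_S(f)$ determines white noise $f$ within $V$ up to equivalence tends to $1$ if $k\varrho(Q)>1$, and to $0$ if $k\varrho(Q)<1$.
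\end{thm}

\begin{proof}
Let $\gamma_n$ be the number of contact points of a given slope $s$, divided by $(2\pi n)^d$. They correspond to the points where $f(x/n)$ has gradient $s/n$, and $s/n\to0$. The Kac--Rice formula gives $\E\gamma_n\to\gamma$.

For concentration we follow Nazarov and Sodin \cite{NS}. Let $\nu_{n,r}$ be the number of such points in the cube $(0,r)^d$, and let $\nu_r$ be the number of critical points of $F$ in it. The variable $\gamma_n$ is the average of $\nu_{n,r}/r^d$ over all translates of~$f$. By Jensen's inequality, and because nondegenerate solutions persist under small $C^2$ perturbations,
\[
\limsup_n\E(\gamma-\gamma_n)_+\le\limsup_n\E(\gamma-\nu_{n,r}/r^d)_+\le\E(\gamma-\nu_r/r^d)_+ .
\]
The field $F$ is ergodic, since its spectral measure has no atoms, so the last term tends to $0$ as $r\to\infty$. Hence $\gamma_n\to\gamma$ in~$L^1$.

Almost surely distinct contact points give distinct critical hyperplanes, and the proper faces of $K$ contribute $O(n^{d-1})$ more. As $m\sim n^d\,{\rm vol}(Q)$, both $N(f)/m$ and the number of contact points divided by $m$ tend in probability to $k\varrho(Q)$. Now apply Theorems \ref{low} and~\ref{main} and Proposition~\ref{under}.
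\end{proof}

\subsection{An application to isotropic noise}

\begin{thm}
\label{ball}
Let $Q$ be the unit ball and $K=[0,2\pi]^d$. With probability tending to $1$, white noise is determined within $V$ up to equivalence by its diagrams in any two given directions. One given direction suffices if $d\ge4$, and it does not suffice if $d\le3$.
\end{thm}

\begin{proof}
Write $\varrho_d=\varrho(Q)$. The classical densities of critical points \cite{Rice,LH,BBKS} give
\[
\varrho_1=\sqrt{3/5}\approx0.775,\qquad\varrho_2=\frac4{3\sqrt3}\approx0.770,\qquad\varrho_3=\frac{29}{7\sqrt{21}}\approx0.904 .
\]
By Theorem~\ref{random}, it remains to show that $\varrho_d>1$ for $d\ge4$.

Let $G_d$ be a $d\times d$ matrix from the Gaussian orthogonal ensemble with off-diagonal variance~$1$, and let $\zeta$ be an independent standard normal variable. The gradient of $F$ has covariance $I/(d+2)$, and its Hessian has the law of $(G_d+\zeta I)/\sqrt{(d+2)(d+4)}$. As in \cite{Fyo}, comparing the joint eigenvalue densities of $G_d$ and $G_{d+1}$ gives
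\[
\E|\det(G_d+\zeta I)|=(2\pi)^{-1/2}\,2^{(d+4)/2}\,\Gamma\big(\tfrac{d+3}2\big)\,\E e^{-\lambda^2/4},
\]
where $\lambda$ is a uniformly chosen eigenvalue of $G_{d+1}$. The Kac--Rice formula then yields
\begin{equation}
\label{rho}
\varrho_d=\sqrt2\,(d+1)!\,(d+4)^{-d/2}\,\E e^{-\lambda^2/4}.
\end{equation}
With $p=d+1$, the first three moments of $\lambda^2$ are (see \cite{Ledoux})
\[
p+1,\qquad2p^2+5p+5,\qquad5p^3+22p^2+52p+41 .
\]
Jensen's inequality gives $\E e^{-\lambda^2/4}\ge e^{-(d+2)/4}$. The resulting lower bound for \eqref{rho} exceeds $1.3$ at $d=7$ and increases from there on.

For $d=4,5,6$ we use the two-point Gaussian quadrature rule determined by these moments. It underestimates the expectation, because $e^{-y/4}$ has a positive fourth derivative. Its values exceed $0.40$, $0.35$ and $0.32$ respectively, while the factors in front of the expectation in \eqref{rho} exceed $2.65$, $4.1$ and $7.1$. Each product is larger than~$1$.
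\end{proof}

\section{Discussion}

For generic band-limited functions, an endpoint of a persistence diagram is asymptotically worth as much as a sample at a known position. Our uniqueness proofs use neither the pairing of births with deaths nor the homological degrees. Theorem~\ref{main} does not even need all the endpoints, so short bars may be discarded as long as enough endpoints remain.

The number of directions required for white noise does not grow with the bandwidth, and the directions may be arbitrarily close to each other. In one variable, the vertical direction and any other one determine the whole signal with probability tending to~$1$. This complements the five-line algorithm of \cite{FCP}, which needs no information about the spectrum and yields approximate extrema.

It is suggested in \cite{FCP} that a single diagram may protect confidential data, because it omits the positions of critical points. Theorems \ref{octave} and~\ref{ball} show that this protection can vanish when the band is known. For a generic signal within an octave, an exact diagram hides only the origin and the direction of time.

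Several questions remain open. Our results are uniqueness theorems within a known band, and they do not provide an efficient inversion algorithm. The constant in Proposition~\ref{stable} depends on $f$, and we have no estimate for it. Finally, the threshold in Theorem~\ref{main} is sharp only to first order. We do not know whether $(1+\varepsilon)m$ can be replaced with $m+O(1)$, as it can in one variable, or whether the convexity of the band can be dropped.

\end{document}
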